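\documentclass[12pt]{article}
\usepackage{fullpage,amssymb,amsmath,amsthm}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem*{assI}{Assumption I}
\newtheorem*{assE}{Assumption E}

\title{Doubly robust sampling from a counterfactual density}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether observational data can be turned, in a doubly robust way, into a sample whose joint law is close in total variation to that of independent draws from a counterfactual density. Any procedure for independent data could then be applied unchanged. We assume no unmeasured confounding, positivity, and nuisance estimators fitted on separate data. For a univariate log-concave counterfactual density, we obtain of order $n$ such draws from $n$ observations if the propensity estimator is uniformly consistent and its uniform error times the Hellinger error of the conditional density estimator is $o(n^{-1/2})$. This yields doubly robust confidence bands on the whole real line. Under an $L_2$ version of the product condition, with both estimators consistent, a second sampler nearly matches the yield of rejection sampling. Regularity of the counterfactual density is essential. For H\"older densities bounded away from zero on a $d$-dimensional cube, the Hellinger product condition suffices when the smoothness exceeds $d/2$, and it does not suffice for any sampler when the smoothness is below $d/2$. Nor does it suffice for log-concave densities in dimension two or more.
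\end{abstract}

\section{Introduction}

Many methods for studying a distribution take an independent sample as input. An observational study does not supply such a sample from the distribution of a potential outcome. Each method therefore has to be rebuilt around a covariate adjustment, and its theory has to be proved again.

Ham, Westling and Doss (2024) did this for log-concave density estimation. Starting from the one-step estimator of the counterfactual distribution function (see Kennedy et al., 2023), they proved doubly robust consistency and obtained pointwise limit distributions and confidence intervals. For confidence bands they suggested a shortcut: simulate $n$ values from the fitted distribution and pass them to the non-causal procedure of Walther et al.\ (2022). They left its validity open. The difficulty is that the simulated values carry estimation error on top of the sampling error that the procedure expects.

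Their suggestion raises a more general question. Can one generate $m$ values, with $m$ proportional to $n$, whose \emph{joint} law is close to that of $m$ independent counterfactual outcomes? Two simple samplers exist. Rejection sampling with a propensity score of relative error $\alpha$ has total variation error at most of order $\sqrt m\,\alpha$. Simulation from an outcome model of Hellinger error $\beta$ has error at most $\sqrt m\,\beta$. When $m\asymp n$, these bounds require a nuisance function to be estimated faster than the parametric rate. For a mean, augmented inverse probability weighting (Robins et al., 1994) reduces the bias to a product of two errors. However, it produces a signed measure, which cannot be sampled.

We construct a sampler whose leading error is $\sqrt m\,\alpha\beta$, and we show that its existence depends on the regularity of the counterfactual density. Our results assume the usual identification conditions and nuisance estimators fitted on separate data.
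\begin{enumerate}
\item For every univariate log-concave counterfactual density, of order $n$ draws can be generated if $\alpha\to0$ and $\sqrt n\,\alpha\beta\to0$ (Theorem~\ref{thm:lc}). No model or smoothness is assumed for the propensity score or the conditional outcome density. The band of Walther et al.\ is asymptotically valid when applied to these draws (Corollary~\ref{cor:band}).
\item If both nuisance estimators are consistent and an $L_2$ version of the product condition holds, a second sampler for the same densities attains any fixed fraction below one of the yield of rejection sampling (Theorem~\ref{thm:sharp}). In the worst case, neither this yield nor the product rate can be improved (Theorem~\ref{thm:rate}).
\item For $s$-H\"older densities bounded away from zero on $[0,1]^d$, the condition $\sqrt n\,\alpha\beta\to0$ suffices if $s>d/2$ (Theorem~\ref{thm:holder}). It does not suffice for any sampler if $s<d/2$, or for log-concave densities with $d\ge2$. For densities that are merely bounded, no sampler improves on the order of the number of draws given by the better of the two simple samplers (Theorem~\ref{thm:imp}).
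\end{enumerate}
Thus double robustness for sampling, unlike double robustness for a mean, needs structure in the target distribution.

The closest earlier work is that of Thams et al.\ (2023), who apply arbitrary tests to resampled data. They use rejection sampling with known weights, or $o(\sqrt n)$ resampled points with known or sufficiently well estimated weights; see also Guo and Shah (2023). These methods rely on the weights alone. Luedtke and Fukumizu (2025) and Dance et al.\ (2026) train debiased generative models for counterfactuals. Their aim is a fitted distribution close to the truth, which does not make the joint law of $m\asymp n$ draws correct. To our knowledge, no doubly robust guarantee for that joint law was previously available.

Our criterion is Le Cam's deficiency, as in the sample amplification problem of Axelrod et al.\ (2022). Our first sampler uses a Bernoulli factory (Keane and O'Brien, 1994; Nacu and Peres, 2005). The link between such factories and unbiased estimators is developed by \L atuszy\'nski et al.\ (2011) and Jacob and Thiery (2015). Our second sampler passes between Gaussian variables and counts, a device from asymptotic equivalence theory (Carter, 2002; Brown et al., 2004). Smoothness $1/2$ is also critical in that theory (Nussbaum, 1996; Brown and Zhang, 1998).

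Section~\ref{sec:setup} gives the setup and Section~\ref{sec:sampling} defines the first sampler. Section~\ref{sec:valid} states its guarantees, and Section~\ref{sec:opt} treats optimality. All proofs are in the appendices.

\section{Causal setup}\label{sec:setup}

\subsection{Notation}

The data are $n$ independent copies of $Z=(X,A,Y)$, with covariates $X$, treatment $A\in\{0,1\}$ and outcome $Y\in\RR^d$. We fix a treatment level $a$ and omit it from most notation. Let $\pi(x)=\PP(A=a\mid X=x)$, and let $\eta(y|x)$ be the Lebesgue density of $Y$ given $X=x$ and $A=a$.

We write $\TV$ for total variation distance and put $H^2(f,g)=\int(\sqrt f-\sqrt g)^2$ for nonnegative integrable $f,g$. The symbol $|\cdot|$ denotes the Euclidean norm of a vector or the Lebesgue measure of a set. We use $\|\cdot\|_2$ for the $L_2$ norm of a random variable and $\|\cdot\|_F$ for the Frobenius norm of a matrix or tensor. Positive constants $c,C$ may change between occurrences, and $x\asymp y$ means $cy\le x\le Cy$.

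\subsection{Causal parameter and the sampling problem}

Let $Y^a$ be the potential outcome under treatment $a$. The following two assumptions are in force throughout.

\begin{assI}
(I1) $Y=Y^a$ when $A=a$. (I2) $A$ and $Y^a$ are independent given $X$. (I3) $\pi(X)>0$ almost surely.
\end{assI}

Under Assumption I, the density of $Y^a$ is $p(y)=\EE\,\eta(y|X)$.

\begin{assE}
(E1) The estimators $\hat\pi$ and $\hat\eta$ are computed from separate, independent data, on which we condition. (E2) $\epsilon\le\hat\pi\le1$ for a known $\epsilon>0$, and each $\hat\eta(\cdot|x)$ is a probability density.
\end{assE}

Let $w=\pi/\hat\pi$. We measure the nuisance errors by
\[
\alpha=\operatorname{ess\,sup}|w(X)-1|,\qquad \beta^2=\EE\,H^2\big(\hat\eta(\cdot|X),\eta(\cdot|X)\big).
\]
A \emph{sampler} is a randomized function of the data and of $(\hat\pi,\hat\eta)$ that returns $Y_1^*,\dots,Y_m^*$. Its error is
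\[
\Delta=\TV\big(\mathrm{Law}(Y_1^*,\dots,Y_m^*),\,p^{\otimes m}\big),
\]
where the law includes the randomness of the $n$ observations. If a step of one of our samplers cannot be completed, the sampler returns $(0,\dots,0)$.

\section{Sampling}\label{sec:sampling}

\subsection{A signed version of the one-step estimator}

Put $\nu=\epsilon n/14$. From a group of units whose size is Poisson with mean $n/14$, we can form any one of three Poisson processes, which we call \emph{streams}.
\begin{itemize}
\item A $U$-stream: each unit emits $Y$ with probability $\epsilon I(A=a)/\hat\pi(X)$.
\item A $V$-stream: each unit emits a draw from $\hat\eta(\cdot|X)$ with that same probability.
\item A $Q$-stream: each unit emits a draw from $\hat\eta(\cdot|X)$ with probability $\epsilon$.
\end{itemize}
Their intensities are $\nu u$, $\nu v$ and $\nu q$, where
\[
u=\EE\{w(X)\eta(\cdot|X)\},\qquad v=\EE\{w(X)\hat\eta(\cdot|X)\},\qquad q=\EE\,\hat\eta(\cdot|X).
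\]
A \emph{signed stream} is the union of three independent streams, one of each type. Its $V$-points have sign $\sigma=-1$ and its other points have sign $\sigma=1$. Its net intensity is $\nu g$, where
\begin{equation}\label{eq:g}
g=u+q-v=p+b,\qquad b=\EE\big[\{w(X)-1\}\{\eta(\cdot|X)-\hat\eta(\cdot|X)\}\big].
\end{equation}
The bias $b$ has the desired product form. It remains to obtain an ordinary Poisson process from the signed one.

\subsection{Removing the negative mass}\label{sec:factory}

Fix finitely many disjoint cubes $B_j$, called \emph{cells}, and let $T$ be the complement of their union. Fix a degree $\ell\ge0$, and let
\[
\Pi_jf(y)=|B_j|^{-1}\int_{B_j}K_j(y,y')f(y')\,dy'
\]
be the orthogonal projection in $L_2(B_j)$ onto polynomials of degree at most $\ell$. By scaling, $L=\sup|K_j|\ge1$ depends only on $(d,\ell)$. For $\ell=0$ we have $K_j\equiv1$.

Let $t_j=\int_{B_j}(u+q+v)$. If $(Y',\sigma)$ is a randomly chosen point of a signed stream in $B_j$, then $\sigma K_j(y,Y')/L$ lies in $[-1,1]$ and has mean
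\begin{equation}\label{eq:h}
h_j(y)=|B_j|\,\Pi_jg(y)/(Lt_j).
\end{equation}
A coin tossed with conditional probability of heads $\{1-\sigma K_j(y,Y')/L\}/2$ therefore has overall probability of heads $\{1-h_j(y)\}/2$. If $h_j(y)\ge\kappa>0$, the doubling algorithm of Lemma~\ref{lem:np} turns a few such coins into one whose probability of \emph{tails} is exactly $h_j(y)$. The algorithm needs to know $\kappa$ but not $h_j(y)$.

Given $W\ge1$, set $\kappa=1/(30LW)$ and $\rho=\lambda_\kappa/8$, with $\lambda_\kappa$ as in Lemma~\ref{lem:np}. The sampler has five steps.
\begin{enumerate}
\item[(S1)] Form seven disjoint groups of units with independent Poisson$(n/14)$ sizes. The first may be used to choose the cells. The others give two independent signed streams, the \emph{pilot} and the \emph{main} stream.
\item[(S2)] Let $\hat h_j(y)$ be the average of $\sigma K_j(y,Y')/L$ over the pilot points in $B_j$, or zero if there are none. Call $B_j$ \emph{trusted} if $\inf_{B_j}\hat h_j\ge2\kappa$.
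\item[(S3)] In each trusted cell, make each main point a \emph{proposal} with probability $\rho$, and put the others in a randomly ordered reserve. Move each proposal to an independent uniform location $y\in B_j$. Run the doubling algorithm on coins made from unused reserve points of that cell, and keep $y$ if the result is tails.
\item[(S4)] Outside the trusted cells, keep each main $U$-point with probability $\rho/L$.
\item[(S5)] Return $m$ of the kept points, sampled without replacement.
\end{enumerate}

\subsection{Cells for a log-concave density}\label{sec:cells}

When $d=1$ and $p$ is log-concave, the support and tails are unknown, so we choose the cells from ranks. Fix an exponent $\omega>1$ and an integer $J\ge1$. Take a $U$-stream with $N_0$ points, and let $k$ be the largest integer with $(k+1)^\omega\le N_0/2$. Cut the line at the $\lceil j^\omega\rceil$-th smallest and the $\lceil j^\omega\rceil$-th largest point, for each $J\le j\le k$. Label the bounded intervals $B_J,\dots,B_{2k-J}$ from left to right. The two unbounded intervals form $T$. We write $j_*=\min(j,2k-j)$.

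\section{Validity and confidence bands}\label{sec:valid}

\subsection{Total variation bounds}

We begin with the log-concave case. We use $\ell=0$, $W=2$, and the cells of Section~\ref{sec:cells} with $\omega=3/2$, computed from the first group.

\begin{theorem}\label{thm:lc}
There are absolute constants $c,C>0$ with the following property. If $d=1$, $p$ is log-concave, $J^3\le\epsilon n$ and $m\le c\epsilon n$, then
\[
\Delta\le C\big(\sqrt m\,\alpha\beta+J^{3/4}\alpha+J^{-1/4}\big).
\]
\end{theorem}

For fixed $\epsilon$ and $m=\lfloor c\epsilon n\rfloor$, the error tends to zero if $\alpha\to0$, $\sqrt n\,\alpha\beta\to0$, and $J\to\infty$ slowly enough. For instance, $J=\lfloor\log n\rfloor$ works when both errors are $o(n^{-1/4})$. The density may jump at unknown endpoints. The estimator $\hat\eta$ may have the wrong support, and we only need to simulate from it. The separate term in $\alpha$ comes from the $O(J^{3/2})$ most extreme points, for which we use rejection sampling.

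We next consider smooth densities. For $s>0$ and $M\ge2$, put $\ell=\lceil s\rceil-1$. Let $\mc H_{s,d}$ be the class of densities on $[0,1]^d$ that are at least $1/M$, whose derivatives of orders $0,\dots,\ell$ are bounded by $M$, and whose derivatives of order $\ell$ are $(s-\ell)$-H\"older with constant $M$. We use this $\ell$, take $W=1/\epsilon$, and divide $[0,1]^d$ into cubes of side $1/\lceil(n/\log^2n)^{1/d}\rceil$.

\begin{theorem}\label{thm:holder}
If $p\in\mc H_{s,d}$, $\pi\ge\epsilon$, $n\ge2$ and $m\le cn$, then
\[
\Delta\le C\sqrt m\,\big\{\alpha\beta+(n^{-1}\log^2n)^{s/d}\big\},
\]
where $c,C>0$ depend only on $(s,d,M,\epsilon)$.
\end{theorem}

When $s>d/2$ and $m\asymp n$, the error tends to zero as soon as $\sqrt n\,\alpha\beta\to0$. Here either nuisance estimator may be inconsistent. Both theorems follow from a bound for general cells.

\begin{proposition}\label{prop:main}
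Suppose that $1/W\le w\le W$, that the cells are fixed, and that $\theta_j=\int_{B_j}p>0$. Suppose also that $f_j=|B_j|p/\theta_j$ satisfies $\sup_{B_j}|f_j-1|\le1/(4L)$ for all $j$. Put $e_j=\sup_{B_j}|f_j-\Pi_jf_j|$. Then, for $m\le c\epsilon n$,
\[
\Delta\le C\sqrt m\Big(\alpha^2\beta^2+\alpha^2\int_Tp+\sum_j\theta_je_j^2\Big)^{1/2}+C\sum_j\exp(-c\nu\theta_j),
\]
where $c,C>0$ depend only on $(d,\ell,W)$.
\end{proposition}

The functions $u$, $v$ and $q$ may be arbitrarily rough. Only $p$ has to be well approximated on the cells, and each cell needs only logarithmically many observations.

\subsection{Construction of confidence bands}

Walther et al.\ (2022, Proposition 2) construct a band from an independent sample that covers any univariate log-concave density on all of $\RR$ with probability at least $1-\delta$. The definition of $\Delta$ gives the following result at once.

\begin{corollary}\label{cor:band}
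Under the conditions of Theorem~\ref{thm:lc}, let $[\hat p_-,\hat p_+]$ be that band computed from $Y_1^*,\dots,Y_m^*$. Then
\[
\PP\big\{\hat p_-(y)\le p(y)\le\hat p_+(y)\text{ for all }y\in\RR\big\}\ge1-\delta-C\big(\sqrt m\,\alpha\beta+J^{3/4}\alpha+J^{-1/4}\big).
\]
\end{corollary}

If the last term tends to zero in probability over the training data, the band is asymptotically valid unconditionally as well. To compare two treatment levels that both satisfy these conditions, we run the sampler on one half of the data for each. The two outputs are independent, and their bands combine into bands for the density difference and ratio.

Every other probability statement transfers in the same way when $\Delta\to0$, with $m$ as the sample size and under its own conditions on $p$. Examples are the width bounds of Walther et al.\ (2022), the intervals of Deng et al.\ (2023), and the likelihood ratio test for the mode of Doss and Wellner (2019). These results do not contain the pointwise theory of Ham et al.\ (2024), which typically needs only a product rate of $o(n^{-2/5})$, in different norms.

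\section{Optimality}\label{sec:opt}

\subsection{Matching the yield of rejection sampling}\label{sec:sharp}

The constant $c$ in Theorem~\ref{thm:lc} is small, and we have not optimized it. Rejection sampling with a known propensity score bounded below by $\epsilon$ gives about $\epsilon n$ draws. We now approach this number with estimated nuisance functions.

Let $d=1$, and let $F$ be the distribution function of $p$. Put $\alpha_2=\|w(X)-1\|_2$. Let $\beta_2$ be the smallest constant such that
\[
\Big\|\int\psi(y)\{\hat\eta(y|X)-\eta(y|X)\}\,dy\Big\|_2\le\beta_2\Big(\int\psi^2p\Big)^{1/2}
\]
for all bounded $\psi$ that vanish outside $I_n=\{1/n\le F\le1-1/n\}$. By the Cauchy--Schwarz inequality, $\beta_2^2\le\int_{I_n}\|\hat\eta(y|X)-\eta(y|X)\|_2^2/p(y)\,dy$.

Fix $\gamma\in(0,1/5)$, and put $n'=(1-3\gamma)n$ and $r=(1-\gamma)\epsilon$. The second sampler adds to the one-step estimates of the cell probabilities just enough noise to give them the covariance of Poisson counts.
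\begin{enumerate}
\item[(T1)] Use a Poisson$(\gamma n)$ number of units to form a $U$-stream and the cells of Section~\ref{sec:cells} with $\omega=13/6$. Take $\lfloor\gamma n\rfloor$ further units as a pilot sample, and an independent Poisson$(n')$ number as the main sample.
\item[(T2)] Let $\hat\eta_j(x)=\int_{B_j}\hat\eta(y|x)\,dy$ and $G(x)=I\{\sum_j\hat\eta_j(x)^2/j_*^{7/6}\le J^{-5}\}$. Define a vector $D$ by
\[
D_j(Z)=\frac{I(A=a)}{\hat\pi(X)}I(Y\in B_j)-G(X)\Big\{\frac{I(A=a)}{\hat\pi(X)}-1\Big\}\hat\eta_j(X).
\]
Let $\tilde\theta$ and $\tilde M$ be the pilot averages of $D$ and $DD^\top$.
\item[(T3)] Draw $\zeta\sim N(0,\mathrm{diag}(\tilde\theta)/r-\tilde M)$. Let $N_j$ be the nonnegative integer nearest to $r\{\sum_iD_j(Z_i)+\sqrt{n'}\zeta_j\}$, where the sum is over the main sample.
\item[(T4)] Put $j'=j+\lceil j_*^{2/3}\rceil$ if $j\le k$, and $j'=j-\lceil j_*^{2/3}\rceil$ otherwise. Let $y_j$ be the midpoint of $B_j$. Draw $N_j$ points from the density on $B_j$ proportional to $\exp(\hat s_jy)$, where
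\[
\hat s_j=\frac{\log(\tilde\theta_{j'}/|B_{j'}|)-\log(\tilde\theta_j/|B_j|)}{y_{j'}-y_j}.
\]
\item[(T5)] For each main unit with $A=a$ and $Y\in T$, add $Y$ with probability $r/\hat\pi(X)$. Return $m$ of all these points, sampled without replacement.
\end{enumerate}

\begin{theorem}\label{thm:sharp}
If $d=1$, $p$ is log-concave, $J^3\le n$ and $m\le(1-5\gamma)\epsilon n$, then this sampler satisfies
\[
\Delta\le C\big(\sqrt n\,\alpha_2\beta_2+\beta_2+J^5\alpha+J^{-1/12}\big),
\]
where $C$ depends only on $(\epsilon,\gamma)$.
\end{theorem}

Corollary~\ref{cor:band} therefore also holds for this sampler, with this error bound.

\subsection{Lower bounds}

Let $\mc L_d$ be the class of log-concave densities on $\RR^d$, and let $\mc B$ be the class of densities on $[0,1]$ with values in $[1/2,3/2]$. Consider sequences $m=m_n$ and $\alpha_n,\beta_n\in(0,1/2]$. For a class $\mc F$, let $\Delta_n^*(\mc F)$ be the infimum over samplers of the supremum of $\Delta$. The supremum is over all data distributions and estimates $\hat\eta$ such that $X$ is uniform on $[0,1]$, $\hat\pi\equiv1/2$, $p\in\mc F$, $\alpha\le\alpha_n$ and $\beta\le\beta_n$.

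\begin{theorem}\label{thm:rate}
(a) If $\sqrt m\,\alpha_n\beta_n\to\infty$, then $\liminf\Delta_n^*(\mc F)\ge1/2$ for $\mc F=\mc L_d$ and for $\mc F=\mc H_{s,d}$.

(b) Let $\pi=\hat\pi\equiv\epsilon$ be fixed, and let $\hat\eta$ be uniform on $[0,1]$. Suppose that a sampler has $\Delta\to0$ both when $\eta=\hat\eta$ and when $\eta(y|x)=1+(2y-1)/\sqrt n$ on $[0,1]$, the outcome law in the other arm being the same. Then $\limsup m/n\le\epsilon$.
\end{theorem}

Part (a) uses the mixture method of Robins et al.\ (2009) in the structure-agnostic setting of Balakrishnan et al.\ (2023) and Jin and Syrgkanis (2024). Part (b) shows that the constant $\epsilon$ in Theorem~\ref{thm:sharp} cannot be increased. The next theorem describes an obstruction that does not arise in the estimation of a mean.

\begin{theorem}\label{thm:imp}
(a) If $\sqrt m\min(\alpha_n,\beta_n)\to\infty$, then $\Delta_n^*(\mc B)\to1$.

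(b) Let $\mc F=\mc H_{s,d}$ with $s<d/2$, or $\mc F=\mc L_d$ with $d\ge2$. There are sequences for which $\alpha_n$, $\beta_n$ and $\sqrt n\,\alpha_n\beta_n$ all tend to zero at polynomial rates, and yet $\Delta_n^*(\mc F)\to1$ whenever $\liminf m/n>0$.
\end{theorem}

For example, suppose that both errors are $n^{-1/3}$. Then univariate log-concavity allows of order $n$ draws, whereas boundedness alone allows at most of order $n^{2/3}$. The reason is that the negative mass in \eqref{eq:g} must be cancelled using other units with similar outcomes. This is impossible if $p$ varies appreciably between regions that are rarely visited twice. We do not settle the boundary case $s=d/2$.

\appendix

\section{Probabilistic tools}

We use the following standard facts.
\begin{enumerate}
\item[(F1)] For densities, $\TV(f^{\otimes m},g^{\otimes m})\le\sqrt m\,H(f,g)$. Poisson processes with intensities $f$ and $g$ are within $H(f,g)$ in total variation.
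\item[(F2)] If $\Gamma\succeq\sigma^2I$ and $\|\tilde\Gamma-\Gamma\|_F\le\sigma^2/2$, then Pinsker's inequality gives
\[
\TV\{N(x,\tilde\Gamma),N(0,\Gamma)\}\le|x|/\sigma+\|\tilde\Gamma-\Gamma\|_F/\sigma^2.
\]
\item[(F3)] Let $\lambda_j\ge1$. Independent $N(\lambda_j,\lambda_j)$ variables, rounded to the nearest nonnegative integers, are jointly within $C(\sum_j1/\lambda_j)^{1/2}$ of independent Poisson$(\lambda_j)$ variables in total variation.
\end{enumerate}
To verify (F3), add a uniform variable on $(-1/2,1/2)$ to a Poisson$(\lambda)$ variable. The Kullback--Leibler divergence of the sum from $N(\lambda,\lambda)$ equals $\frac12\log(2\pi e\lambda)+1/(24\lambda)$ minus the Poisson entropy. That entropy is $\frac12\log(2\pi e\lambda)+O(1/\lambda)$ (Adell et al., 2010). Now sum over $j$, apply Pinsker's inequality, and round.

The next lemma is Theorem 1 of Nacu and Peres (2005). Its last sentence is an immediate consequence.

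\begin{lemma}\label{lem:np}
For each $\kappa\in(0,1)$ there is an algorithm that reads independent tosses of a coin with unknown probability of heads $x\in[0,(1-\kappa)/2]$ and outputs heads with probability exactly $2x$. The number $\tau$ of tosses read satisfies $\PP(\tau>i)\le Ce^{-ci}$, with constants depending only on $\kappa$. In particular, $\EE e^{\lambda_\kappa\tau}\le2$ for some $\lambda_\kappa\in(0,1]$ depending only on $\kappa$.
\end{lemma}

We also need a smoothed central limit theorem with no explicit dependence on the dimension. Its proof is a version of Lindeberg's method.

\begin{lemma}\label{lem:clt}
Let $\xi$ be a bounded random vector. Put $\Sigma=\EE\xi\xi^\top$ and $\chi=\EE|\xi|^4/n'$. Let $S$ be the sum of a Poisson$(n')$ number of independent copies of $\xi/\sqrt{n'}$. Let $\zeta\sim N(0,\Gamma)$ be independent of $S$, with $\Gamma\succeq\sigma^2I$. Then
\[
\TV\{\mathrm{Law}(S-\EE S+\zeta),N(0,\Sigma+\Gamma)\}\le\sigma^{-3}(\|\Sigma\|_{\rm op}\chi)^{1/2}+\sigma^{-4}\chi.
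\]
\end{lemma}

\begin{proof}
Fix a Borel set $B$ and put $f(x)=\PP(x+\zeta\in B)$. We can write $f(x)=\EE f_0(x+\sigma N)$ with $0\le f_0\le1$ and $N$ standard normal. For a multi-index $\iota$,
\[
\partial^\iota f(x)=\sigma^{-|\iota|}\EE\{f_0(x+\sigma N)\mathrm{He}_\iota(N)\},
\]
where $|\iota|$ is the total order and the Hermite polynomials $\mathrm{He}_\iota$ are orthogonal with squared norms $\iota!$. Bessel's inequality gives
\[
\|\nabla^if(x)\|_F^2=\sum_{|\iota|=i}\frac{i!}{\iota!}\{\partial^\iota f(x)\}^2\le i!\,\sigma^{-2i}.
\]
Let $S_t$ be the centered compound Poisson process with $S_1=S-\EE S$, and let $R_t$ be an independent Brownian motion with covariance $t\Sigma$. The derivative of $t\mapsto\EE f(S_t+R_{1-t})$ is the expectation, at $x=S_t+R_{1-t}$, of
\[
n'\,\EE_\xi\Big\{f\big(x+\xi/\sqrt{n'}\big)-f(x)-\frac{\nabla f(x)^\top\xi}{\sqrt{n'}}-\frac{\xi^\top\nabla^2f(x)\xi}{2n'}\Big\}.
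\]
By Taylor's theorem, this is at most $\sigma^{-3}\|\EE\xi^{\otimes3}\|_F/\sqrt{n'}+\sigma^{-4}\chi$ in absolute value. Finally, the Cauchy--Schwarz inequality gives
\[
\|\EE\xi^{\otimes3}\|_F^2=\sum_{i,j}|\EE(\xi\,\xi_i\xi_j)|^2\le\|\Sigma\|_{\rm op}\sum_{i,j}\EE\xi_i^2\xi_j^2=\|\Sigma\|_{\rm op}\EE|\xi|^4.
\]
Integrating over $t\in[0,1]$ proves the lemma.
\end{proof}

\section{Proofs of the main results}

In analyzing our samplers we suppose that the supply of units is unlimited. The groups then give exactly independent Poisson processes. This changes $\Delta$ by at most $Ce^{-cn}$, which is absorbed in each stated bound.

\subsection{Proof of Proposition~\ref{prop:main}}

\emph{Step 1: the bias in a cell.} Put $q_j=\int_{B_j}q$ and $\beta_j^2=\EE\int_{B_j}(\sqrt{\hat\eta}-\sqrt\eta)^2$, so that $\sum_j\beta_j^2\le\beta^2$. The triangle and Cauchy--Schwarz inequalities give
\begin{equation}\label{eq:bias}
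|\sqrt{q_j}-\sqrt{\theta_j}|\le\beta_j,\qquad \int_{B_j}|b|\le\alpha\beta_j\big(\sqrt{\theta_j}+\sqrt{q_j}\big).
\end{equation}
The bounds on $w$ give $\alpha\le W$ and
\[
(\theta_j+q_j)/W\le t_j\le W\theta_j+(1+W)q_j.
\]

Suppose that $\beta_j\le\sqrt{\theta_j}/(12LW)$. Then $q_j\le2\theta_j$, $t_j\le5W\theta_j$, and $\int_{B_j}|b|\le\theta_j/(4L)$. Since $\Pi_j1=1$ and $|K_j|\le L$, we have $\Pi_jf_j\ge3/4$. Hence $|B_j|\Pi_jg\ge3\theta_j/4-\theta_j/4=\theta_j/2$, and \eqref{eq:h} gives $h_j\ge1/(10LW)=3\kappa$. We have shown that
\begin{equation}\label{eq:dich}
\inf_{B_j}h_j<3\kappa\quad\Longrightarrow\quad\theta_j\le(12LW)^2\beta_j^2.
\end{equation}

\emph{Step 2: the pilot stream.} Except with probability $\exp(-c\nu\theta_j)$, the cell $B_j$ contains at least $\nu\theta_j/(2W)$ pilot points. Given their number, they are independent and identically distributed. Expand $\hat h_j-h_j$ in polynomials that are orthonormal for the uniform law on $B_j$. Their number and their supremum norms depend only on $(d,\ell)$. Hoeffding's inequality for each coefficient shows that $\sup_{B_j}|\hat h_j-h_j|\le\kappa$ for all $j$, except with probability $C\sum_j\exp(-c\nu\theta_j)$.

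Condition on a pilot stream with this property. Then $h_j\ge\kappa$ on every trusted cell. By \eqref{eq:dich}, $\theta_j\le C\beta_j^2$ for every other cell.

\emph{Step 3: the law of the kept points.} In a trusted cell, the numbers of proposals and of reserve points are independent Poisson variables with means $\rho\nu t_j$ and $(1-\rho)\nu t_j$. Extend the reserve to an infinite independent sequence. Each run of the doubling algorithm ends at a stopping time, so successive runs are independent and identically distributed. A proposal at $y$ is kept with probability $h_j(y)$. The kept points therefore form a Poisson process with intensity
\[
\rho\nu t_jh_j(y)/|B_j|=(\rho\nu/L)\,\Pi_jg(y).
\]

Let $R_j$ be the number of reserve points used. By Lemma~\ref{lem:np}, $\EE\exp(\lambda_\kappa R_j)\le\exp(\rho\nu t_j)$. Since $\rho=\lambda_\kappa/8$, it follows that $\PP(R_j>\nu t_j/4)\le\exp(-\rho\nu t_j)$. The actual reserve has more than $\nu t_j/4$ points except with probability $\exp(-c\nu t_j)$. Thus extending the reserves changes the output with probability at most $C\sum_j\exp(-c\nu\theta_j)$.

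After this extension, the kept points from (S3) and (S4) together form a Poisson process with intensity $(\rho\nu/L)\tilde p$. Here $\tilde p=\Pi_jg$ on trusted cells and $\tilde p=u$ elsewhere.

\emph{Step 4: the distance to $p$.} On a trusted cell, $\tilde p\ge\kappa t_j/|B_j|\ge c(\theta_j+q_j)/|B_j|$. Also $|\Pi_jb|\le L|B_j|^{-1}\int_{B_j}|b|$ and $|\Pi_jp-p|\le\theta_je_j/|B_j|$. By \eqref{eq:bias},
\[
\int_{B_j}(\sqrt{\tilde p}-\sqrt p)^2\le\int_{B_j}\frac{(\tilde p-p)^2}{\tilde p}\le C\,\frac{(\int_{B_j}|b|)^2+\theta_j^2e_j^2}{\theta_j+q_j}\le C(\alpha^2\beta_j^2+\theta_je_j^2).
\]
Elsewhere, $|u-p|\le\alpha p$ gives $(\sqrt u-\sqrt p)^2\le\alpha^2p$. An untrusted cell therefore contributes at most $\alpha^2\theta_j\le C\alpha^2\beta_j^2$. Summing, we obtain
\[
H^2(\tilde p,p)\le C\Big(\alpha^2\beta^2+\alpha^2\int_Tp+\sum_j\theta_je_j^2\Big).
\]

The lower bounds on $\tilde p$ and $u$ also give $\int\tilde p\ge\kappa/W$. So for $m\le c\epsilon n$, with $c$ small, at least $m$ points are kept except with probability $e^{-c\nu}$. Given that event, the output is an independent sample from $\bar p=\tilde p/\int\tilde p$. We have $H(\bar p,\tilde p)=|1-(\int\tilde p)^{1/2}|\le H(\tilde p,p)$, and hence $H(\bar p,p)\le2H(\tilde p,p)$. Fact (F1), followed by averaging over the pilot stream, completes the proof. \qed

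\subsection{Proof of Theorem~\ref{thm:lc}}

Write $\varphi=\log p$, and let $\varphi'$ be its right derivative.

\begin{lemma}\label{lem:cells}
Let $p$ be log-concave on $\RR$, and let $\omega\in\{3/2,13/6\}$. Form the cells from a Poisson process with intensity $\nu u$, where $p/2\le u\le2p$. Suppose that $J$ exceeds a large absolute constant and $\nu\ge J^{5/2}$. Then, with probability at least $1-C/J$, we have $k\ge2J$ and, for all $j$,
\begin{equation}\label{eq:cells}
\nu\int_Tp\le CJ^\omega,\qquad \nu\theta_j\asymp j_*^{\omega-1},\qquad |B_j|\sup_{B_j}|\varphi'|\le C/j_*,
\end{equation}
and $\min(F,1-F)\ge cj_*^\omega/\nu$ on $B_j$. All constants are absolute.
\end{lemma}

\begin{proof}
Except with probability $Ce^{-c\nu}$ we have $\nu/4\le N_0\le4\nu$, which implies $k\ge2J$. Condition on $N_0$. The cell $B_j$ spans a number of ranks of order $j_*^{\omega-1}$, and each unbounded interval spans $\lceil J^\omega\rceil$ ranks. Under the density $u/\int u$, an interval spanning $i$ ranks has mass distributed as the $i$th smallest of $N_0$ uniform variables. By binomial Chernoff bounds, this mass lies in $[i/(2N_0),2i/N_0]$ except with probability $2e^{-ci}$. These probabilities sum to at most $C/J$. This gives the first two claims in \eqref{eq:cells}. Summing the masses on each side of $B_j$ gives the bound on $\min(F,1-F)$.

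If $\varphi'(y)>0$, concavity gives $p(x)\le p(y)e^{\varphi'(y)(x-y)}$, and so $F(y)\le p(y)/\varphi'(y)$. The case $\varphi'(y)<0$ is symmetric. Thus
\[
|\varphi'|\le p/\min(F,1-F)\le C\nu p/j_*^\omega\quad\text{on }B_j.
\]
Integrating gives $\int_{B_j}|\varphi'|\le C/j_*$, so $p\le C\theta_j/|B_j|$ on $B_j$. Substituting this into the last display proves the third claim.
\end{proof}

We now prove the theorem. By enlarging $C$, we may assume that $\alpha\le1/2$ and that $J$ is large. Then $1/2\le w\le2$ and $\nu\ge J^{5/2}$. Condition on cells satisfying \eqref{eq:cells}; they are independent of the other six groups. We have $e_j=\sup_{B_j}|f_j-1|\le C/j_*\le1/4$, so Proposition~\ref{prop:main} applies. Taking $c$ small enough that $m\le\nu$, we get
\[
m\int_Tp\le CJ^{3/2},\qquad m\sum_j\theta_je_j^2\le C\sum_{j\ge J}j^{-3/2}\le CJ^{-1/2},\qquad \sum_je^{-c\nu\theta_j}\le C/J.
\]
This gives the stated bound. \qed

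\subsection{Proof of Theorem~\ref{thm:holder}}

We may assume that $n$ is large. Since $\pi$ and $\hat\pi$ take values in $[\epsilon,1]$, we have $1/W\le w\le W$. Let $l$ be the side of the cubes. Then $\int_Tp=0$, $\nu\theta_j\ge c\log^2n$, and $\sup_{B_j}|f_j-1|\le Cl^{\min(s,1)}\le1/(4L)$. The projection $\Pi_j$ reproduces Taylor polynomials of degree $\ell$ and has norm at most $L$ in the supremum norm. Hence $e_j\le Cl^s$. Now apply Proposition~\ref{prop:main}. Its last term is at most $Cn\exp(-c\log^2n)\le Cl^s$. \qed

\subsection{Proof of Theorem~\ref{thm:sharp}}

In this proof constants may depend on $(\epsilon,\gamma)$. We may assume that each of the four terms in the bound is below a small constant. Apply Lemma~\ref{lem:cells} with $\epsilon\gamma n$ in place of $\nu$, and condition on cells that satisfy its conclusions. They lie in $I_n$, and
\[
n\theta_j\asymp j_*^{7/6},\qquad \Lambda:=\sum_j(n\theta_j)^{-1}\le CJ^{-1/6}.
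\]
Put $\xi_j=D_j/\sqrt{\theta_j}$, $\Sigma=\EE\xi\xi^\top$ and $\Gamma=r^{-1}I-\Sigma$. Let $e$ be the vector with entries $\EE\xi_j-\sqrt{\theta_j}$.

\emph{Step 1: moments.} The definition of $\beta_2$, applied to the indicator of $B_j$, gives $\EE\hat\eta_j^2\le4\theta_j$. Since $\sum_j\hat\eta_j^2\le1$, the Cauchy--Schwarz inequality gives
\[
\EE\Big(\sum_j\hat\eta_j^2/\theta_j\Big)^2\le\sum_j\EE\hat\eta_j^2/\theta_j^2\le4n\Lambda.
\]
The first term of $D$ has at most one nonzero coordinate, and so contributes at most $C\sum_j\theta_j\theta_j^{-2}=Cn\Lambda$ to the fourth moment of $|\xi|$. Using Markov's inequality for the second bound below, we obtain
\begin{equation}\label{eq:fourth}
\EE|\xi|^4\le Cn\Lambda,\qquad \PP\{G(X)=0\}\le CJ^{10}/n.
\end{equation}

For a unit vector $z$, let $\psi$ equal $z_j/\sqrt{\theta_j}$ on $B_j$ and zero on $T$. Then $\int\psi^2p=1$. Put $\mu=\int\psi\,\eta(\cdot|X)$ and $\hat\mu=\int\psi\,\hat\eta(\cdot|X)$, so that $\|\mu\|_2\le1$ and $\|\hat\mu-\mu\|_2\le\beta_2$. Conditioning on $X$ gives
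\[
z^\top e=\EE\big[(w-1)\{G(\mu-\hat\mu)+(1-G)\mu\}\big].
\]
Together with \eqref{eq:fourth}, this yields
\begin{equation}\label{eq:e}
\sqrt n\,|e|\le\sqrt n\,\alpha_2\beta_2+CJ^5\alpha.
\end{equation}

Let $R=I(A=a)\psi(Y)/\pi(X)$. Replacing $(\hat\pi,\hat\mu)$ by $(\pi,\mu)$, with $G$ unchanged, alters $z^\top\xi$ by at most $C(\alpha+\beta_2)$ in $L_2$. The result is
\[
R-G(X)\{\EE(R|X,A)-\EE(R|X)\}.
\]
The subtracted term is an orthogonal projection of $R$, because $G$ takes only the values $0$ and $1$. Moreover $\EE R^2\le1/\{(1-\alpha)\epsilon\}$. Hence $z^\top\Sigma z\le1/\epsilon+C(\alpha+\beta_2)$. Since $1/r-1/\epsilon\ge\gamma$, we conclude that $\Gamma\succeq(\gamma/2)I$.

\emph{Step 2: the pilot sample.} Let $\delta_j=\tilde\theta_j/\theta_j-1$. Step 1 gives
\[
\EE\delta_j^2\le(C/n+|e|^2)/\theta_j\le C/(n\theta_j).
\]
The vector $\zeta'$ with entries $\zeta_j/\sqrt{\theta_j}$ has conditional covariance $\tilde\Gamma=\mathrm{diag}(1+\delta_j)/r-\tilde\Sigma$, where $\tilde\Sigma$ is the pilot average of $\xi\xi^\top$. By \eqref{eq:fourth},
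\[
\EE\|\tilde\Gamma-\Gamma\|_F^2\le C\sum_j\EE\delta_j^2+C\,\EE|\xi|^4/n\le C\Lambda.
\]
Thus the event $\mc E=\{\max_j|\delta_j|\le1/2,\ \|\tilde\Gamma-\Gamma\|_F\le\gamma/4\}$ has probability at least $1-C\Lambda$. On $\mc E$, steps (T3) and (T4) are well defined. By (F2), at a total variation cost of $C\sqrt\Lambda$ we may take $\zeta'$ to be $N(0,\Gamma)$ and independent of everything else.

\emph{Step 3: the counts and the tails.} Let $S$ have entries $\sum_i\xi_j(Z_i)/\sqrt{n'}-\sqrt{n'\theta_j}$, and put $\lambda_j=rn'\theta_j$. The number rounded in (T3) is
\[
\lambda_j+r\sqrt{n'\theta_j}\,(S+\zeta')_j.
\]
Let $S^\circ$ be obtained from $S$ by deleting the summands of units with $A=a$ and $Y\in T$. For such a unit, the definition of $G$ gives $|\xi|^2\le CnJ^{-5}$. The expected number of these units is at most $CJ^{13/6}$. Hence $\EE|S-S^\circ|\le CJ^{-1/3}$. Applying (F2) conditionally on the data, we may replace $S$ by $S^\circ$ at cost $CJ^{-1/3}$.

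The main sample is a Poisson process, so $S^\circ+\zeta'$ is independent of the points added in (T5). Its law is within $CJ^{-1/3}$ of that of $S+\zeta'$. By Lemma~\ref{lem:clt}, \eqref{eq:fourth} and (F2), the latter law is within $C(\sqrt\Lambda+\sqrt n|e|)$ of $N(0,r^{-1}I)$. Under this Gaussian law, the numbers to be rounded are independent $N(\lambda_j,\lambda_j)$ variables. By (F3), at a further cost of $C\sqrt\Lambda$ we may take the $N_j$ to be independent Poisson$(\lambda_j)$ variables. They are independent of the pilot sample and of the points in $T$.

The points in $T$ form a Poisson process with intensity $rn'u$. By (F1), replacing $u$ by $p$ there costs at most $CJ^{13/12}\alpha$.

\emph{Step 4: locations within cells.} Let $x_j$ be the oscillation of $\varphi(y)-\hat s_jy$ on $B_j$. The log ratio of the density used in (T4) to $p/\theta_j$ is at most $x_j$ in absolute value. So their squared Hellinger distance is at most $x_j^2$. By (F1), replacing the former density by the latter in all cells costs at most $(\sum_j\lambda_jx_j^2)^{1/2}$, given the pilot sample.

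Consider the indices $j\le k$ with $t\le j<2t$, where $t\in\{J,2J,4J,\dots\}$. The indices $j>k$ are handled symmetrically. The cells $B_i$ with $j\le i\le j'$, for these $j$, form a run of $O(t)$ consecutive cells with $i_*\asymp t$. By \eqref{eq:cells}, $\varphi$ varies by at most $C$ along this run. The cells therefore have lengths of a common order $l$, and $|\varphi'|\le C/(lt)$ on them. In particular,
\[
y_{j'}-y_j\asymp lt^{2/3},\qquad |\log(\theta_i/|B_i|)-\varphi(y_i)|\le C/t.
\]
Let $o_j$ be the oscillation of $\varphi'$ on $B_j\cup\dots\cup B_{j'}$. The difference quotient of $\varphi$ between $y_j$ and $y_{j'}$ is within $o_j$ of $\varphi'$ throughout $B_j$. Hence, on $\mc E$,
\[
x_j\le C\big\{lo_j+t^{-5/3}+t^{-2/3}(|\delta_j|+|\delta_{j'}|)\big\}.
\]
We have $lo_j\le C/t$. Also $\sum_jlo_j\le Ct^{2/3}/t$, because $\varphi'$ is monotone and each point lies in $O(t^{2/3})$ of the unions. Since $\lambda_j\asymp t^{7/6}$, these indices contribute at most
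\[
Ct^{7/6}\big(t^{-4/3}+t\cdot t^{-10/3}+t\cdot t^{-4/3}\,t^{-7/6}\big)\le Ct^{-1/6}
\]
to $\EE\{I(\mc E)\sum_j\lambda_jx_j^2\}$. Summing over $t$ and using Jensen's inequality, the cost of this step is at most $CJ^{-1/12}$.

After these replacements, the points form a Poisson process with intensity $rn'p$. Since $rn'\ge(1-4\gamma)\epsilon n$, it has at least $m$ points except with probability $e^{-cn}$. Adding the costs and using \eqref{eq:e} proves the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:rate}}

In all our lower bound constructions, the outcome given $A\ne a$ has one fixed law that does not depend on $X$.

(a) Let $\hat\eta$ be uniform on $[0,1]^d$, and put $\lambda(y)=2y_1-1$. Under the null distribution, $\pi=1/2$ and $\eta=\hat\eta$. For the alternatives, divide $[0,1]$ into $K$ equal intervals with independent uniform signs $\sigma_j$. For $x$ in the $j$th interval, set
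\[
\pi(x)=\frac{1+\alpha_n\sigma_j}2,\qquad \eta(y|x)=1+\frac{\beta_n\sigma_j\lambda(y)}{2(1+\alpha_n\sigma_j)}.
\]
Then $\alpha=\alpha_n$ and $\beta\le\beta_n$. The counterfactual density is $p=1+\beta_n\bar\sigma\lambda/2$, where $\bar\sigma$ is the average of $\sigma_j/(1+\alpha_n\sigma_j)$ over $j$. It belongs to both classes.

The likelihood of one observation is affine in $\sigma_j$, and its average is the null likelihood. Therefore the mixture law of the data is within $n^2/K$ of the null law, since $n^2/K$ bounds the probability that two units share an interval. We have $\EE\bar\sigma=-\alpha_n/(1-\alpha_n^2)$. Choose $K=K_n$ so large that $n^2/K\to0$ and $\PP(\bar\sigma\le-\alpha_n/2)\to1$. On this event, $\int\lambda p\le-\alpha_n\beta_n/12$.

Consider the event $m^{-1}\sum_i\lambda(Y_i^*)<-\alpha_n\beta_n/24$. By Chebyshev's inequality, its probability tends to zero under the null target and to one under the mixture of the alternative targets. For any sampler, its probabilities under the null and under the mixture differ by $o(1)$. Hence $2\Delta_n^*(\mc F)\ge1-o(1)$.

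(b) The Hellinger affinity of the two outcome densities is $1-h$, where $h\sim1/(24n)$. The affinity of the two data laws is $(1-\epsilon h)^n$, and that of the two targets is $(1-h)^m$. Affinity does not decrease under a randomized map, and it is uniformly continuous in total variation. Thus $(1-h)^m\ge e^{-\epsilon/24}-o(1)$, which proves the claim. \qed

\subsection{Proof of Theorem~\ref{thm:imp}}

We use one construction for all cases, and its ingredients may depend on $n$. Take $K$ disjoint covariate sets $\mc X_j$, each of probability $\theta$, and $K$ disjoint outcome sets $C_j$. On $\mc X_j$, let $\hat\eta(\cdot|x)$ be a density $\bar\eta_j$ supported on $C_j$. Let $\lambda$ be a function such that, for all $j$ and a fixed $c_1>0$,
\[
|\lambda|\le1,\qquad \int\lambda\bar\eta_j=0,\qquad \int_{|\lambda|\ge3/4}\bar\eta_j\ge c_1.
\]
For signs $\sigma_j,\tau_j$ and $0<\delta_n\le1/2$, set
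\[
\pi(x)=(1+\alpha_n\sigma_j)/2,\qquad \eta(\cdot|x)=(1+\delta_n\tau_j\lambda)\bar\eta_j\qquad(x\in\mc X_j).
\]
For all other $x$, let $\pi(x)=1/2$, and let $\eta=\hat\eta$ be a fixed density that vanishes on every $C_j$. Then $\alpha=\alpha_n$ and $\beta\le\delta_n\sqrt{K\theta}$.

\begin{lemma}\label{lem:imp}
Let $N=mK\theta$. If $N\min(\alpha_n,\delta_n)^2\to\infty$ and $(m+n^2/m)\theta\to0$, then for every sequence of samplers the maximum of $\Delta$ over the signs tends to one.
\end{lemma}

\begin{proof}
Give the signs independent uniform priors. For a list of $m$ points, let $\mc I$ be the set of $j$ such that $C_j$ contains exactly one point and $|\lambda|\ge3/4$ at that point. Let $s_j$ be the sign of $\lambda$ there, and let $i_0$ be the size of $\mc I$. Define
\[
S=\sum_{j\in\mc I}\Big(\frac{2\tau_js_j}{\delta_n}-\frac{\sigma_j}{\alpha_n}\Big),\qquad \mc E=\{i_0\ge c_1N/4,\ S\ge5i_0/4\}.
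\]
Each summand has square at most $9/\min(\alpha_n,\delta_n)^2=o(N)$. We show that, averaged over the prior, $\PP(\mc E)\to1$ for a true sample and $\PP(\mc E)\to0$ for the output of a sampler. This implies the lemma.

Consider a true sample. Each point falls in $\{|\lambda|\ge3/4\}\cap\bigcup_jC_j$ with probability at least $c_1K\theta/2$. The expected number of points that share a set $C_j$ with another point is at most $m^2K\theta^2=o(N)$. Hence $i_0\ge c_1N/4$ with probability tending to one. Given the points, the signs are independent. For $j\in\mc I$, the conditional mean of $\sigma_j$ is zero and that of $\tau_js_j$ is at least $3\delta_n/4$. So $S$ has conditional mean at least $3i_0/2$ and conditional variance at most $i_0\,o(N)$. Chebyshev's inequality gives $\PP(\mc E)\to1$.

Now consider a sampler. Given the data and the output, the signs are independent and their law depends only on the data. We bound the conditional mean of the $j$th summand according to the units in $\mc X_j$.
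\begin{itemize}
\item If there is no unit, the mean is zero.
\item If there is one unit and it has $A=a$, then $\sigma_j$ has mean $\alpha_n$, and $\tau_j$ has mean at most $\delta_n$ in absolute value. The summand has mean at most $2-1=1$.
\item If there is one unit and it has $A\ne a$, then $\sigma_j$ has mean $-\alpha_n$ and $\tau_j$ has mean zero. The summand has mean $1$.
\item If there are $i\ge2$ units, the mean of $\sigma_j$ is at most $\tanh(i\operatorname{artanh}\alpha_n)\le i\alpha_n$ in absolute value. Likewise that of $\tau_j$ is at most $i\delta_n$. The summand has mean at most $3i$.
\end{itemize}
Hence $S$ has conditional mean at most $i_0+3R$, where $R$ is the number of units that share a set $\mc X_j$ with another unit. We have $\EE R\le n^2K\theta^2=o(N)$. The conditional variance of $S$ is again at most $i_0\,o(N)$. Markov's and Chebyshev's inequalities give $\PP(\mc E)\to0$.
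\end{proof}

\emph{Bounded densities.} Let the $C_j$ be $K$ equal intervals that partition $[0,1]$. Take $\theta=1/K$, uniform $\bar\eta_j$, and $\delta_n=\beta_n$. Let $\lambda$ equal $1$ on the left half of each $C_j$ and $-1$ on the right half. Then $p\in\mc B$. Choosing $K$ with $(m+n^2)/K\to0$ proves part (a).

For part (b), we may discard draws and assume that $m\asymp n$.

\emph{H\"older densities.} Choose $1<\gamma<d/(2s)$, and partition $[0,1]^d$ into $K\asymp n^\gamma$ equal cubes $C_j$. Take $\theta=1/K$ and uniform $\bar\eta_j$. On each cube, let $\lambda$ be a rescaled copy of a fixed smooth function with compact support in $(0,1)^d$, integral zero and supremum norm one. If $\delta_n=cK^{-s/d}$ with $c$ small, then $p\in\mc H_{s,d}$ for all signs.

Put $\beta_n=\delta_n$ and $\alpha_n=(n\delta_n)^{-1/2}$ for large $n$. Then $n\theta\to0$, $n\delta_n^2\to\infty$ and $n\alpha_n^2\to\infty$, so Lemma~\ref{lem:imp} applies. The quantities $\alpha_n$, $\beta_n$ and $\sqrt n\,\alpha_n\beta_n=\sqrt{\delta_n}$ all decay polynomially.

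\emph{Log-concave densities.} It suffices to treat $d=2$, since we can append independent uniform coordinates. Inscribe a regular $2K$-gon in the unit disc. Its complement in the disc consists of $2K$ congruent caps, each with area of order $K^{-3}$. Group the caps into $K$ pairs $C_j$. On each cap, let $z$ be the affine function that vanishes on the chord and has maximum one on the cap.

Put $\delta'=n^{-1/10}$. In the $j$th pair, select the second cap if $\tau_j=1$ and the first if $\tau_j=-1$. Let $p$ be proportional to $1-\delta'z$ on the selected caps and to $1$ on the rest of the disc. On the disc this is a positive minimum of affine functions, so $p$ is log-concave. By symmetry, its normalizing constant and $\theta=\int_{C_j}p\asymp K^{-3}$ do not depend on the signs.

This density arises from our construction. Take $\bar\eta_j$ proportional to $1-\delta'z/2$ on $C_j$, take the uniform density on the polygon for the remaining covariates, and set
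\[
\delta_n=\frac{\delta'}{2-\delta'},\qquad \lambda=\pm\frac{(2-\delta')z}{2-\delta'z},
\]
with the plus sign on the first cap of each pair. Then $|\lambda|\le1$ and $\int\lambda\bar\eta_j=0$. For large $n$ we have $|\lambda|\ge3/4$ wherever $z\ge7/8$. By convexity, this set covers at least $1/64$ of the area of each cap, so a suitable $c_1$ exists.

Finally, take $K\asymp n^{7/20}$, $\alpha_n=\delta_n$ and $\beta_n=\delta_n\sqrt{K\theta}\asymp n^{-9/20}$. Then $n\theta\asymp n^{-1/20}$ and $N\delta_n^2\asymp n^{1/10}$, so Lemma~\ref{lem:imp} applies. Since $\sqrt n\,\alpha_n\beta_n\asymp n^{-1/20}$, the proof is complete. \qed

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Adell, J. A., Lekuona, A. and Yu, Y. (2010). Sharp bounds on the entropy of the Poisson law and related quantities. \emph{IEEE Trans. Inform. Theory} 56, 2299--2306.

Axelrod, B., Garg, S., Han, Y., Sharan, V. and Valiant, G. (2022). On the statistical complexity of sample amplification. arXiv:2201.04315.

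Balakrishnan, S., Kennedy, E. H. and Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.

Brown, L. D., Carter, A. V., Low, M. G. and Zhang, C.-H. (2004). Equivalence theory for density estimation, Poisson processes and Gaussian white noise with drift. \emph{Ann. Statist.} 32, 2074--2097.

Brown, L. D. and Zhang, C.-H. (1998). Asymptotic nonequivalence of nonparametric experiments when the smoothness index is 1/2. \emph{Ann. Statist.} 26, 279--287.

Carter, A. V. (2002). Deficiency distance between multinomial and multivariate normal experiments. \emph{Ann. Statist.} 30, 708--730.

Dance, H., Xi, J., Orbanz, P. and Bloem-Reddy, B. (2026). Debiased counterfactual generation via flow matching from observations. arXiv:2605.07665.

Deng, H., Han, Q. and Sen, B. (2023). Inference for local parameters in convexity constrained models. \emph{J. Amer. Statist. Assoc.} 118. arXiv:2006.10264.

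Doss, C. R. and Wellner, J. A. (2019). Inference for the mode of a log-concave density. \emph{Ann. Statist.} 47, 2950--2976.

Guo, F. R. and Shah, R. D. (2023). Rank-transformed subsampling: inference for multiple data splitting and exchangeable p-values. arXiv:2301.02739.

Ham, D., Westling, T. and Doss, C. R. (2024). Doubly robust estimation and inference for a log-concave counterfactual density. arXiv:2403.19917.

Jacob, P. E. and Thiery, A. H. (2015). On nonnegative unbiased estimators. \emph{Ann. Statist.} 43, 769--784.

Jin, J. and Syrgkanis, V. (2024). Structure-agnostic optimality of doubly robust learning for treatment effect estimation. arXiv:2402.14264.

Keane, M. S. and O'Brien, G. L. (1994). A Bernoulli factory. \emph{ACM Trans. Model. Comput. Simul.} 4, 213--219.

Kennedy, E. H., Balakrishnan, S. and Wasserman, L. (2023). Semiparametric counterfactual density estimation. \emph{Biometrika} 110, 875--896.

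\L atuszy\'nski, K., Kosmidis, I., Papaspiliopoulos, O. and Roberts, G. O. (2011). Simulating events of unknown probabilities via reverse time martingales. \emph{Random Structures Algorithms} 38, 441--452.

Luedtke, A. and Fukumizu, K. (2025). DoubleGen: debiased generative modeling of counterfactuals. arXiv:2509.16842.

Nacu, \c{S}. and Peres, Y. (2005). Fast simulation of new coins from old. \emph{Ann. Appl. Probab.} 15, 93--115.

Nussbaum, M. (1996). Asymptotic equivalence of density estimation and Gaussian white noise. \emph{Ann. Statist.} 24, 2399--2430.

Robins, J. M., Rotnitzky, A. and Zhao, L. P. (1994). Estimation of regression coefficients when some regressors are not always observed. \emph{J. Amer. Statist. Assoc.} 89, 846--866.

Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. \emph{Electron. J. Stat.} 3, 1305--1321.

Thams, N., Saengkyongam, S., Pfister, N. and Peters, J. (2023). Statistical testing under distributional shifts. \emph{J. R. Stat. Soc. Ser. B} 85. arXiv:2105.10821.

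Walther, G., Ali, A., Shen, X. and Boyd, S. (2022). Confidence bands for a log-concave density. \emph{J. Comput. Graph. Statist.} 31. arXiv:2011.03668.

\endgroup
\end{document}
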